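# Revising Preferences without Coordination: Representation Theorems and the Arity of Postulates

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent who must accept new preference information can restore consistency by ranking its old comparisons and keeping them, best first, whenever no cycle results. Haret and Wallner proposed AGM-style postulates for this method, for initial preferences that are chains and under a restriction on inputs called coordination. We show that the postulates of their 2021 preprint are jointly unsatisfiable, and characterize the same method by three postulates that apply to all inputs. The characterization covers every finite strict partial order and every generating set of its comparisons. Ties are allowed: for the direct comparisons of a chain they are recovered from the operator, and in general they are prescribed in advance.

We then determine how many revisions a postulate must inspect together. For strict rankings of direct comparisons, the answer is exactly three on chains with at least four items, and $\Theta(w)$ in the worst case on orders of width at most $w$. For arbitrary generating sets on $n$ items, the worst case is $\Theta(n)$ for strict rankings and $\Theta(n^2)$ with prescribed ties.

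## 1 Introduction

When an agent with preference $\pi$ has to accept an authoritative preference $o$, the two may form a cycle, and some comparisons of $\pi$ must go. Haret and Wallner (2021) settle such conflicts with a ranking of the comparisons themselves. In the tradition of Alchourrón, Gärdenfors and Makinson (1985), they seek a representation theorem: conditions on revision behavior that hold exactly when one ranking explains all of it.

Their theorem has three restrictions. The initial preference is a chain, only its direct comparisons are ranked, and the postulates relating two revisions are imposed only on *coordinated* inputs. Removing the first two restrictions is left open in their conclusion. Behind the third lies the following difficulty.

**Example 1.** An agent ranks four items in the order $1,2,3,4$. Told that $3$ is better than $1$, it keeps the comparison $(2,3)$ and drops $(1,2)$. Told that $4$ is better than $2$, it keeps $(2,3)$ and drops $(3,4)$. Told both things, it drops $(2,3)$ and keeps the other two. Any two of these decisions are explained by some ranking. The three together are not, since the first two force $(2,3)$ to be ranked first.

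A correct theorem may thus need postulates that inspect more than two revisions at once. We call the number of revisions inspected the *arity* of a postulate.

**Contributions.** We prove that the postulates of Haret and Wallner (2021) are unsatisfiable on three items, even when restricted to coordinated inputs (Proposition 1). We replace them by postulates $\mathrm R_1$, $\mathrm R_2$ and $\mathrm R_3^k$, the last of arity $k$, and obtain a representation theorem free of all three restrictions (Theorem 1). Most of the work goes into finding the right $k$ (Theorems 2–4).

In the table, $n$ is the number of items and $\Delta$ is the largest number of ranked comparisons that involve a single item. The lower bounds apply to all postulates of a given arity, whatever their form.

| Ranked comparisons | Ties | Sufficient arity | Necessary in the worst case |
|---|---|---|---|
| direct, in a chain | none or prescribed | $3$ | $3$ |
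| direct, in an order of width $\le w$ | none | $32w$ | $2w-2$, for $w\ge4$ |
| any generating set | none | $16\Delta$ | $2\Delta$, for $\Delta\ge3$ |
| any generating set | prescribed | $O(n^2)$ | $\Omega(n^2)$ |

In the original setting of chains, the ties can also be read off the operator, and the ranking is unique.

**Related work.** The closest work is Haret and Wallner (2021), from which we take the model, the revision method, and the idea of inputs that force a choice between two comparisons. Their conference paper (2022) studies two related models, one capturing distance-based operators and one in which the output has the format of the initial preference. Proposition 1 concerns only the 2021 text. Keeping or dropping whole priority levels is the linear base revision of Nebel (1994). Without ties, it is the locking step of ranked pairs (Tideman 1987).

The proof of Theorem 1 builds a ranking by repeatedly finding something that can be placed first. This technique is known from lexicographic inference (Kohli and Jedidi 2007; Yee et al. 2007) and revealed preference (de Clippel and Rozen 2021). On its own it gives an arity as large as the number of levels, and the smaller bounds depend on the structure of partial orders. Echenique, Mekonnen and Yenmez (2026) characterize greedy choice by revealed priorities under matroid-like exchange conditions. In our setting the consistent sets of comparisons need not form a matroid, as Example 1 shows.

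Postulate schemes of unbounded arity occur in general belief revision (Delgrande, Peppas and Woltran 2018). Ben-Naim (2006) and Turán and Yaggie (2015) prove non-characterizability results for other classes of operators. Like Ben-Naim, who builds on an idea of Schlechta, we use long cycles that small tests cannot detect.

**Outline.** Section 2 fixes notation and Section 3 describes the revision method. Section 4 presents the postulates, and Section 5 shows why the earlier ones must be replaced. Section 6 proves the representation theorems. Section 7 constructs the operators behind the lower bounds, and Section 8 concludes.

## 2 Preliminaries

Let $V$ be a set of $n$ items. A *strict partial order* (spo) is an irreflexive, transitive relation on $V$, and a *chain* is a strict linear order on a subset of $V$. We write $R^+$ for the transitive closure of $R$, so $R$ is acyclic exactly when $R^+$ is an spo.

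A *comparison* $(x,y)$ says that its *top* $x$ is better than its *bottom* $y$. For an spo $o$, we write $x>_o y$ if $(x,y)\in o$, and $x\ge_o y$ if equality is also allowed. We say that $o$ *decides* $(x,y)$ if $x$ and $y$ are comparable in $o$.

Fix a nonempty spo $\pi$ and a *base* $B$, that is, a set of comparisons with $B^+=\pi$. The largest base is $\pi$. The smallest is the set $\delta_\pi$ of *direct comparisons*, those with no item strictly between top and bottom. The *degree* $\Delta$ is the largest number of members of $B$ involving one item. The *width* $w$ of $\pi$ is the largest size of an antichain. If $B=\delta_\pi$ then $\Delta\le 2w$, since the items directly above a given item form an antichain, as do those directly below it.

An *input* is any spo $o$ on $V$. The cycle-free and cyclic parts of $B$ at $o$ are
$$\alpha^o=\{(x,y)\in B: (y,x)\notin(\pi\cup o)^+\},\qquad \kappa^o=B\setminus\alpha^o .$$

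A set $G\subseteq B$ is *open at* $o$ if $G\not\subseteq o$ and $o\cup G$ is acyclic. A single comparison is thus open exactly when it is undecided. If $o\subseteq o'$, then every set open at $o'$ is open at $o$.

## 3 A Method for Revising Partial Orders

A *revision operator* $\triangleright$ assigns an spo $\pi\triangleright o$ to each input $o$. Both rankings and postulates treat different initial preferences separately, so nothing is lost by fixing $\pi$.

A *ranking* is a total preorder on $B$. We identify it with the list $L_1,\dots,L_\ell$ of its indifference classes, or *levels*, best first. It is *strict* if all levels are singletons.

The operator *induced* by a ranking starts from $(o\cup\alpha^o)^+$. For $i=1,\dots,\ell$, it adds $L_i\cap\kappa^o$ and closes transitively, unless a cycle would result, in which case it skips the level. When $\pi$ is a chain and $B=\delta_\pi$, this is the addition operator of Haret and Wallner, with the cycle-free part taken to consist of direct comparisons, as in their description of the procedure.

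It is convenient to add $\alpha^o$ last. The *run* of the ranking from $o$ is given by $o^0=o$ and
$$o^i=\begin{cases}(o^{i-1}\cup L_i)^+&\text{if } o^{i-1}\cup L_i\text{ is acyclic},\\ o^{i-1}&\text{otherwise.}\end{cases}$$
In the first case $L_i$ is *accepted at* $o$.

**Lemma 1.** *Let $\triangleright$ be induced by $L_1,\dots,L_\ell$.*

*(a) We have $\pi\triangleright o=(o^\ell\cup\alpha^o)^+$, and a level is accepted exactly when it is contained in $\pi\triangleright o$. For a strict ranking, $\pi\triangleright o=o^\ell$.*

*(b) None of $L_1,\dots,L_i$ is open at $o^i$. The first level open at $o$, if there is one, is accepted.*

*(c) If $o\subseteq o'$ and $(\pi\triangleright o)\cup o'$ is acyclic, the same levels are accepted at $o$ and at $o'$.*

*Proof.* (a) No member of $\alpha^o$ lies on a cycle of $(o\cup B)^+$. Adding such members to a subrelation of $(o\cup B)^+$ therefore does not affect acyclicity. By induction, the addition operator holds $(o^i\cup\alpha^o)^+$ after step $i$. A rejected level forms a cycle with part of the result, so it is not contained in the result. In a strict ranking, every member of $\alpha^o$ is accepted.

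(b) After step $j$, the level $L_j$ is contained in $o^j$ or forms a cycle with it, and either fact persists. A level that is not open leaves the run unchanged, which gives the second claim.

(c) Suppose the same levels before $L_i$ are accepted at both inputs. If $L_i$ is rejected at $o$, the cycle responsible is also present at $o'$. If it is accepted at $o$, then $o'$, $L_i$ and the earlier accepted levels all lie in the acyclic relation $(\pi\triangleright o)\cup o'$. ∎

## 4 Postulates for Arbitrary Inputs

Let $\mathcal G$ be a partition of $B$ into *bundles*, which specify the ties. For revision without ties, all bundles are singletons. Given an operator, a bundle is *lost at* $o$ if it is open at $o$ but not contained in $\pi\triangleright o$. The postulates are as follows.

- **($\mathrm R_1$)** $\pi\triangleright o=(o\cup\alpha^o\cup\bigcup\mathcal S)^+$ for some $\mathcal S\subseteq\mathcal G$.
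- **($\mathrm R_2$)** If $o\subseteq o'\subseteq\pi\triangleright o$, then $\pi\triangleright o'=\pi\triangleright o$.
- **($\mathrm R_3^k$)** If some bundle is open at one of $o_1,\dots,o_k$, then some bundle is open at one of them and lost at none.

Postulate $\mathrm R_1$ builds the result from the input, the undisputed comparisons and whole bundles. Postulate $\mathrm R_2$ is cumulativity (Kraus, Lehmann and Magidor 1990): being told part of what one would have concluded changes nothing. Postulate $\mathrm R_3^k$ says that, across any $k$ revisions, something at stake is never sacrificed. The inputs may repeat, so $\mathrm R_3^{k+1}$ implies $\mathrm R_3^k$. The agent of Example 1 violates $\mathrm R_3^3$, since each of its comparisons is lost once.

A *$k$-ary postulate* is any statement of the form
$$\text{for all inputs }o_1,\dots,o_k:\quad \Phi(o_1,\pi\triangleright o_1,\dots,o_k,\pi\triangleright o_k).$$
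The condition $\Phi$ is arbitrary and may depend on $\pi$, $B$ and prescribed bundles. It sees the operator only through the $k$ displayed results.

An operator is *$k$-locally induced* by a class of rankings if, for any $k$ inputs, some ranking in the class gives the same results on all of them. Such an operator satisfies every $k$-ary postulate that holds for all operators induced by the class.

## 5 Coordination

For a chain $\pi$ and $B=\delta_\pi$, the postulates of Haret and Wallner (2021) are the following, where $o_1\cup o_2$ is acyclic.

- **($\mathrm P_1$)** $\pi\triangleright o=(o\cup\delta)^+$ for some $\delta\subseteq B$.
- **($\mathrm P_2$)** $\alpha^o\subseteq\pi\triangleright o$.
- **($\mathrm P_3$)** $\pi\triangleright(o_1\cup o_2)^+\subseteq((\pi\triangleright o_1)\cup o_2)^+$.
- **($\mathrm P_4$)** The reverse inclusion holds if $(\pi\triangleright o_1)\cup o_2$ is acyclic.

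The last two are imposed only when $(o_1,o_2)$ is *coordinated*. This means that, for every set $\delta\subseteq\kappa^{o_1}$ of comparisons not decided by $(o_1\cup o_2)^+$, acyclicity of $o_1\cup\delta$ implies acyclicity of $o_1\cup o_2\cup\delta$.

**Proposition 1.** *For the chain $\pi=(1,2,3)$, no operator satisfies $\mathrm P_{1-2}$ on all inputs and $\mathrm P_{3-4}$ on all coordinated pairs.*

*Proof.* Let $u=\{(2,1)\}$ and $v=\{(3,1)\}$. The only direct comparison not decided by the spo $u\cup v$ is $(2,3)$, and it can be added to $u\cup v$ without a cycle. So both $(u,v)$ and $(v,u)$ are coordinated.

By $\mathrm P_{1-2}$, we have $\pi\triangleright u=\{(2,1),(2,3)\}$. Then $\mathrm P_4$ for $(u,v)$ gives $(2,3)\in\pi\triangleright(u\cup v)$, and $\mathrm P_3$ for $(v,u)$ gives $(2,3)\in((\pi\triangleright v)\cup u)^+$. The only pair in $B\cup u\cup v$ with bottom $3$ is $(2,3)$, so $\mathrm P_1$ forces $(2,3)\in\pi\triangleright v$.

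The mirror argument, with $\{(3,2)\}$ in place of $u$, gives $(1,2)\in\pi\triangleright v$. Together with $(3,1)$, these comparisons form a cycle. ∎

Counting inferred comparisons as part of $\alpha^o$ only strengthens $\mathrm P_2$, so the proposition holds under that reading too. Theorem 2 of Haret and Wallner (2021), which says that induced operators satisfy these postulates, therefore fails. Its converse, their Theorem 3, is vacuous.

Much of the intended content survives. For singleton bundles, $\mathrm R_1$ is equivalent to $\mathrm P_{1-2}$. By Lemma 1(a,c), strict rankings satisfy
$$\pi\triangleright(o_1\cup o_2)^+=((\pi\triangleright o_1)\cup o_2)^+$$
whenever the right side is acyclic, with no need for coordination. However, $\mathrm P_{3-4}$ remain binary postulates under any side condition on $\pi$, $o_1$ and $o_2$. Theorem 4(a) will show that no such side condition can repair the characterization.

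## 6 Characterizing Revision by Ranked Comparisons

We first treat arbitrary bases and bundles. We then lower the arity for chains, and finally for strict rankings of any base.

**Lemma 2.** *Let $\triangleright$ satisfy $\mathrm R_{1-2}$, and let $L_1,\dots,L_\ell$ be a ranking whose levels are the bundles. If no $L_i$ is lost at the stage $o^{i-1}$ of the run from $o$, then the ranking gives the result $\pi\triangleright o$ at $o$. In particular, the ranking induces $\triangleright$ if the first level open at an input is never lost there.*

*Proof.* We show by induction that $o^i\subseteq\pi\triangleright o$. For $i=0$ this follows from $\mathrm R_1$. If it holds for $i-1$, then $\pi\triangleright o^{i-1}=\pi\triangleright o$ by $\mathrm R_2$. If $L_i$ is open at $o^{i-1}$, it is therefore contained in $\pi\triangleright o$. Otherwise $o^i=o^{i-1}$.

With $\mathrm R_1$, this gives $(o^\ell\cup\alpha^o)^+\subseteq\pi\triangleright o$. Conversely, a bundle contained in $\pi\triangleright o$ forms no cycle with $o^\ell$, and by Lemma 1(b) it is not open at $o^\ell$. So it is contained in $o^\ell$, and $\mathrm R_1$ gives the reverse inclusion.

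For the last claim, if $L_i$ is open at $o^{i-1}$, then it is the first level open there, by Lemma 1(b). ∎

**Theorem 1.** *Let $\pi$ be any nonempty spo, $B$ any base of $\pi$, and $\mathcal G$ any partition of $B$.*

*(a) For $k\ge2$, an operator satisfies $\mathrm R_{1-2}$ and $\mathrm R_3^k$ if and only if it is $k$-locally induced by rankings with set of levels $\mathcal G$.*

*(b) An operator is induced by a ranking with set of levels $\mathcal G$ if and only if it satisfies $\mathrm R_{1-2}$ and $\mathrm R_3^{|\mathcal G|}$.*

*Proof.* (a, "$\Leftarrow$") The postulates have arity at most $k$, so it suffices to check them for induced operators. Lemma 1(a) gives $\mathrm R_1$.

If $o\subseteq o'\subseteq\pi\triangleright o$, then $(\pi\cup o')^+=(\pi\cup o)^+$, and so $\alpha^{o'}=\alpha^o$. Lemma 1(a,c) now gives $\mathrm R_2$.

For $\mathrm R_3^k$, take the first level that is open at any of the $k$ inputs. By Lemma 1(b), it is accepted at each of them where it is open.

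(a, "$\Rightarrow$") Given $o_1,\dots,o_k$, we build a ranking while running it from all $k$ inputs. Suppose $L_1,\dots,L_{i-1}$ have been chosen. If some bundle is open at one of $o_1^{i-1},\dots,o_k^{i-1}$, apply $\mathrm R_3^k$ to these inputs and let $L_i$ be the bundle it provides. This bundle is new, by Lemma 1(b). Otherwise let $L_i$ be any unused bundle. In both cases $L_i$ is lost at no $o_j^{i-1}$, so Lemma 2 applies to each $o_j$.

(b) Necessity follows from (a). For sufficiency, suppose a list of inputs violates $\mathrm R_3^k$ for some $k$. For each bundle open somewhere in the list, keep one input at which it is lost. The inputs kept violate $\mathrm R_3^{|\mathcal G|}$. Hence $\mathrm R_3^k$ holds for every $k$, and we apply (a) to the finite list of all inputs. ∎

### Chains

Let $\pi$ be a chain and $B=\delta_\pi$. We extend the choice-inducing preferences of Haret and Wallner so that one comparison competes with several others at once.

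Let $e=(a,b)\in B$, and let $F\subseteq B\setminus\{e\}$ be a nonempty set in which no two members share an item. The *links* are the pairs $(b,c)$ and $(d,a)$ for $(c,d)\in F$, with loops omitted. Let $s(e,F)$ be the transitive closure of the links together with $B\setminus(F\cup\{e\})$.

**Lemma 3.** *The relation $s(e,F)$ is an spo that decides no member of $F\cup\{e\}$. For each $g\in F$, the relation $s(e,F)\cup\{e,g\}$ has a cycle.*

*Proof.* Every link starts in $S$ and ends in $T$, where
$$S=\{b\}\cup\{d:(c,d)\in F,\ d\ne a\},\qquad T=\{a\}\cup\{c:(c,d)\in F,\ c\neq b\}.$$
These sets are disjoint, because members of $F$ share no item. The direct comparisons ending in $S$ or starting in $T$ have been removed. Hence no link can be extended to a longer path, and $s(e,F)$ is the union of the links with $(B\setminus(F\cup\{e\}))^+$. This is an spo, and its second part decides no removed comparison.

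It remains to check the links. Each member of $F\cup\{e\}$ has its top in $T$ or its bottom in $S$, so it is not a link. Every link either starts at $b$ or ends at $a$, but not both. The reverse of $e$ does both, and the reverse of a member of $F$ does neither. So these reverses are not links either.

Finally, for $g=(c,d)$, the spo $s(e,F)$ has $b\ge c$ and $d\ge a$, which gives the cycle. ∎

Note that $s(e,\{g\})=s(g,\{e\})$. Call distinct $e,g\in B$ *revealed tied* if $\pi\triangleright s(e,\{g\})$ contains neither. The *revealed bundles* of $\triangleright$ are the classes of the equivalence relation that this generates.

**Theorem 2.** *Let $\pi$ be a chain and $B=\delta_\pi$.*

*(a) For every partition $\mathcal G$ of $B$, an operator is induced by a ranking with set of levels $\mathcal G$ if and only if it satisfies $\mathrm R_{1-2}$ and $\mathrm R_3^3$.*

*(b) An operator is induced by some ranking if and only if it satisfies $\mathrm R_{1-2}$ and $\mathrm R_3^3$ for its revealed bundles. The ranking is then unique.*

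*Proof.* (a) Necessity follows from Theorem 1. For sufficiency, choose a representative $e_G$ of each bundle $G$. For distinct bundles $G$ and $H$, Lemma 3 shows that exactly $G$ and $H$ are open at $s(e_G,\{e_H\})$, and that at least one is lost there. By $\mathrm R_3^1$, exactly one is lost. Write $G<H$ if it is $H$.

A cycle $G<H<K<G$ would give three inputs violating $\mathrm R_3^3$. So $<$ is a linear order. By Lemma 2, it suffices to show that the $<$-first bundle $E$ open at an input $o$ is not lost there. We use induction on the number of open bundles. Suppose $E$ is lost at $o$. By $\mathrm R_3^1$, some other bundle is open at $o$.

*Case 1.* Exactly one other bundle $H$ is open. Since $H$ is lost at $s(e_E,\{e_H\})$, this input and $o$ violate $\mathrm R_3^2$.

*Case 2.* At least two other bundles are open. List their representatives in the order of the chain, and place them alternately in $F_1$ and $F_2$. Both sets are nonempty, and in neither do two members share an item.

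The bundles open at $s(e_E,F_j)$ are $E$ and those represented in $F_j$. These are fewer than at $o$, so by induction $E$ is not lost there. By Lemma 3, all the bundles represented in $F_j$ are lost there. Hence $o$, $s(e_E,F_1)$ and $s(e_E,F_2)$ violate $\mathrm R_3^3$.

(b) Let a ranking induce $\triangleright$, and consider $s=s(e,\{g\})$. If $e$ and $g$ share a level, that level is rejected, while $\alpha^s$ and all other levels are contained in $s$. So the result is $s$, which contains neither comparison. If they lie on different levels, exactly these two levels are open, and only the better one is accepted.

Thus the revealed bundles are the levels, and $\triangleright$ determines their order. The rest follows from (a). ∎

### Strict rankings of any base

Now let $B$ be any base, and let all bundles be singletons. It may no longer be possible to leave two comparisons open while deciding all the others. We therefore use a pair of inputs to reveal a priority.

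Call $g=(c,d)$ and $e=(a,b)$ in $B$ *rivals* if $a\neq c$ and $b\ne d$. Their *sides* $U=\{b,c\}$ and $D=\{d,a\}$ are then disjoint. On $U\cup D$ define two spos, with loops omitted:
$$p_{g,e}=\{(b,c),(d,a)\},\qquad q_{g,e}=p_{g,e}\cup\{(d,c)\}.$$
The incomparable pairs of $p_{g,e}$ are those with one item on each side. Those of $q_{g,e}$ are the same, except for $\{c,d\}$. Since $B$ is acyclic, $g$ is its only member on the pair $\{c,d\}$.

Given spos on disjoint sets $W_1,\dots,W_t$, called *blocks*, their *stack* is the following input. It agrees with each spo inside its block, puts $W_i$ wholly above $W_j$ for $i<j$, and puts the remaining items below the blocks in a fixed linear order. Let $P_{g,e}$ and $Q_{g,e}$ be the one-block stacks of $p_{g,e}$ and $q_{g,e}$. For rivals, define the *revealed priority* by
$$g\prec e\quad\text{if}\quad g\in\pi\triangleright P_{g,e}\ \text{ and }\ e\in\pi\triangleright Q_{g,e}.$$
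In words, $g$ defeats $e$, and $e$ recovers once $g$ is ruled out.

**Lemma 4.** *Let $\triangleright$ satisfy $\mathrm R_1$, let $g,e$ be rivals, and let $P,Q$ be inputs whose restrictions to $U\cup D$ are $p_{g,e}$ and $q_{g,e}$. If $g\in\pi\triangleright P$ and $e\in\pi\triangleright Q$, then every $h\in B\setminus\{g\}$ with one item on each side is lost at $P$ or at $Q$.*

*Proof.* Such an $h$ is open at both inputs. In $\pi\triangleright P$ we have $b\ge c>d\ge a$, so $U$ lies above $D$. In $\pi\triangleright Q$ we have $d\ge a>b\ge c$, so $D$ lies above $U$. One of these results reverses $h$. ∎

The next lemma traces every loss, however long the cycle behind it, to a contest on at most four items.

**Lemma 5.** *Let $\triangleright$ satisfy $\mathrm R_{1-2}$ and $\mathrm R_3^3$. If $e$ is lost at $o$, then $g\prec e$ for some $g$ open at $o$.*

*Proof.* Write $e=(a,b)$. Consider the inputs at which $e$ is lost and whose open comparisons are all open at $o$. Let $u$ be one of largest cardinality. Let $K$ be the set of comparisons that are open at $u$ and belong to $\pi\triangleright u$. By $\mathrm R_3^1$, the set $K$ is nonempty.

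*Step 1: every member of $K$ conflicts directly with $e$.* Let $(c,d)\in K$ and $u'=(u\cup\{(c,d)\})^+$. By $\mathrm R_2$, we have $\pi\triangleright u'=\pi\triangleright u$, which omits $e$. By the choice of $u$, the comparison $e$ is not lost at $u'$. Hence $(b,a)\in u'\setminus u$, which means that
$$b\ge_u c\quad\text{and}\quad d\ge_u a.\tag{1}$$
Let $x\in\{b,c\}$ and $y\in\{d,a\}$. By (1), $x\ge_u y$ would give $b\ge_u a$, and $y\ge_u x$ would give $d\ge_u c$. Both are impossible, as the two comparisons are open. So $(c,d)$ and $e$ are rivals, and items on opposite sides are incomparable in $u$.

*Step 2: some member of $K$ can be reversed while $e$ and the others stay open.* Fix a linear extension of $\pi\triangleright u$, and choose $g=(c,d)\in K$ whose items are closest together in it. Let $v=(u\cup\{(d,c)\})^+$, which is an spo. Every $(x,y)\in v\setminus u$ satisfies $x\ge_u d$ and $c\ge_u y$.

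If $(a,b)\in v$, then (1) gives $a=d$ and $b=c$, contradicting acyclicity of $B$. If $(b,a)\in v$, then $b\ge_u d\ge_u a$, which is impossible. So $e$ is open at $v$.

Now let $(c',d')\in K\setminus\{g\}$. If $(c',d')\in v$, then $b\ge_u c'\ge_u d\ge_u a$, again impossible. If $(d',c')\in v$, then $c\ge_u c'$ and $d'\ge_u d$, so the items of $(c',d')$ are closer together than those of $g$. Thus all of $K\setminus\{g\}$ is open at $v$.

*Step 3: $g\prec e$.* By Theorem 1(a), some strict ranking agrees with $\triangleright$ at $u$, $v$ and $P_{g,e}$. Its first comparison $h$ open at $u$ belongs to $K$.

Suppose $h\neq g$. Then $h$ is also the first comparison open at $v$, so $h\in\pi\triangleright v$. Applying (1) to $h$, we see that $e$ is lost at $v$. This contradicts the choice of $u$. Hence $h=g$.

By Step 1, every pair incomparable in $P_{g,e}$ is incomparable in $u$. So $g$ is the first comparison open at $P_{g,e}$, and $g\in\pi\triangleright P_{g,e}$.

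Finally, the incomparable pairs of $Q_{g,e}$ form a proper subset of those of $u$, so $|Q_{g,e}|>|u|$. By the choice of $u$, the comparison $e$ is not lost at $Q_{g,e}$. It is open there, so $e\in\pi\triangleright Q_{g,e}$. ∎

**Theorem 3.** *Let $\pi$ be any nonempty spo and $B$ any base of $\pi$, of degree $\Delta$. For singleton bundles, the following are equivalent:*

*(i) $\triangleright$ is induced by a strict ranking;*

*(ii) $\triangleright$ satisfies $\mathrm R_{1-2}$ and $\mathrm R_3^{16\Delta}$;*

*(iii) $\triangleright$ satisfies $\mathrm R_{1-2}$ and $\mathrm R_3^3$, and $\prec$ is acyclic.*

*In that case, the strict rankings inducing $\triangleright$ are exactly the linear orders on $B$ that extend $\prec$.*

*Proof.* ("(i) $\Rightarrow$ (ii)") This follows from Theorem 1(a).

("(ii) $\Rightarrow$ (iii)") Suppose $e_1\prec e_2\prec\dots\prec e_t\prec e_1$, with the $e_i$ distinct and indices taken modulo $t$. We pack the witnesses of this cycle into at most $16\Delta$ inputs.

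Let $W_i$ be the set of items of $e_i$ and $e_{i+1}$. An item lies in $W_i$ for at most $2\Delta$ indices $i$. So each $W_i$ meets at most $4(2\Delta-1)$ of the others. We can therefore color the indices with at most $8\Delta$ colors so that sets of the same color are disjoint. For each color $\gamma$, let $P^\gamma$ be the stack of the spos $p_{e_i,e_{i+1}}$ with $i$ of color $\gamma$. Define $Q^\gamma$ in the same way from the $q_{e_i,e_{i+1}}$.

Consider the run of a strict ranking from a stack. Comparisons that are not inside a block are already decided and change nothing. Any cycle formed by adding comparisons inside blocks stays within one block. So whether a comparison inside a block is accepted depends only on the ranking and on the spo of that block.

Let $i$ have color $\gamma$. By Theorem 1(a), one strict ranking agrees with $\triangleright$ at both $P^\gamma$ and $P_{e_i,e_{i+1}}$. It follows that $e_i\in\pi\triangleright P^\gamma$. In the same way, $e_{i+1}\in\pi\triangleright Q^\gamma$.

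Every comparison open at one of these stacks joins the two sides of some $W_i$. By Lemma 4, it is lost at one of the stacks unless it is $e_i$. But $e_i$ is lost as well, by Lemma 4 applied to $W_{i-1}$. This violates $\mathrm R_3^{16\Delta}$.

("(iii) $\Rightarrow$ (i)") Take any linear order extending $\prec$. By Lemma 5, the first comparison open at an input is never lost there. By Lemma 2, this order induces $\triangleright$.

It remains to show that every strict ranking inducing $\triangleright$ extends $\prec$. Let $g\prec e$, and let $h$ be the first comparison open at $P_{g,e}$. Since $P_{g,e}\subseteq Q_{g,e}$, Lemma 1(b) shows that $h$ is lost at neither input. Lemma 4 then gives $h=g$, so $g$ precedes $e$. ∎

## 7 Concrete Operators That Pass All Small Tests

To rule out a characterization by $k$-ary postulates, it suffices to find an operator that is $k$-locally induced by a class of rankings but is induced by none of them.

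We obtain such operators by voting. Suppose that, at every input, all but at most $t$ of $N$ given rankings produce the same result, where $2t<N$. Their *majority operator* returns that result. It is $k$-locally induced by these rankings whenever $kt<N$.

Our rankings will differ only on a consecutive stretch $E$ of singleton levels. Let $o'$ be the stage of the run just before $E$. A *conflict* is a minimal set $S\subseteq E$ of comparisons open at $o'$ such that $o'\cup S$ has a cycle. An open member of $E$ is accepted unless it completes a conflict with members accepted earlier. The result therefore depends only on the relative order of the comparisons that occur in conflicts.

**Lemma 6.** *A conflict has at least two members. Their tops are distinct and pairwise incomparable in $o'$, and so are their bottoms. Two open comparisons $(a,b),(c,d)\in E$ form a conflict exactly when $b\ge_{o'}c$ and $d\ge_{o'}a$.*

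*Proof.* One open comparison creates no cycle. By minimality, a simple cycle in $o'\cup S$ uses every member of $S$. This gives distinctness and, by transitivity of $o'$, the last claim.

Suppose $x>_{o'}x'$ for two tops. Follow the cycle from $x'$ to $x$ and return along $(x,x')$. The new cycle omits the member with top $x$, contradicting minimality. For two bottoms, the same shortcut omits the member with bottom $x'$. ∎

**Theorem 4.**

*(a) Let $\pi$ be a chain with at least four items and $B=\delta_\pi$. No set of binary postulates characterizes the operators induced by strict rankings, or those induced by arbitrary rankings.*

*(b) For each $m\ge3$, there is an spo on $2m+2$ items, of width at most $m+1$, whose set $H_m$ of direct comparisons has degree $m$ and has the following property. For any base $B\supseteq H_m$, no set of $(2m-1)$-ary postulates characterizes the operators induced by strict rankings, or those induced by arbitrary rankings.*

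*(c) Let $r\ge2$, let $\pi$ be a chain with at least $10r+6$ items, and let $B=\pi$. There is a partition $\mathcal G$ into bundles of size at most two such that, for $k<r(r+1)$, no set of $k$-ary postulates characterizes the operators induced by rankings with set of levels $\mathcal G$.*

*Proof.* **(a)** Let $g=(1,2)$, $e=(2,3)$ and $h=(3,4)$ be the first three direct comparisons. Take three strict rankings that begin with the other direct comparisons in a common order, and end respectively with
$$e,g,h;\qquad g,e,h;\qquad h,e,g.$$
If $\{g,h\}$ is a conflict, then $2>_{o'}3$ by Lemma 6, so $e$ is not open. This leaves four possibilities.

- There is no conflict, and all three rankings agree.
- The only conflict is a pair. There are two possible outcomes, so two rankings agree.
- The only conflict is $\{g,e,h\}$, and the first two rankings agree.
- The conflicts are $\{g,e\}$ and $\{e,h\}$, and the last two rankings agree.

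So the majority operator exists and is 2-locally induced. As in Example 1, it keeps $e$ at $\{(3,1)\}$ and at $\{(4,2)\}$, but loses $e$ at their union.

Suppose some ranking, possibly with ties, induces it. At $o=\{(3,1)\}$, the only pair in $o\cup B$ with top $2$ is $e$, so the level of $e$ is accepted. The level of $g$ is then rejected. As $o\cup(B\setminus\{e\})$ is acyclic, $g$ must come strictly after $e$. The input $\{(4,2)\}$ shows the same for $h$. But $\{(3,1),(4,2)\}\cup(B\setminus\{g,h\})$ is acyclic, so the level of $e$ is accepted at the union too, a contradiction.

**(b)** Take items $u_0,u_1$ and $v_i$ for $i\in\mathbb Z_{2m}$. Let
$$e_i=(u_{i\bmod 2},v_i),\qquad X=\{(v_i,v_j): i\text{ even},\ j\text{ odd},\ j\ne i\pm1\},$$
and let $H_m$ consist of $X$ and the $e_i$.

Give $u_0$ grade 0, give $u_1$ and the even $v_i$ grade 1, and give the odd $v_i$ grade 2. Every member of $H_m$ goes from one grade to the next, so $H_m$ is the set of direct comparisons of $H_m^+$. Its degree is $m$. The items are covered by $m+1$ chains: the pairs $(v_i,v_{i+3})$ for even $i$, with $u_0$ added to one of them, and $\{u_1\}$. This bounds the width.

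For $j\in\mathbb Z_{2m}$, let $\rho_j$ list $X$ in a fixed order, then $e_j,e_{j+1},\dots,e_{j-1}$, and then the rest of $B$ in a fixed order. The stage $o'$ reached after $X$ decides every member of $X$. By Lemma 6, a conflict is a pair $\{e_i,e_j\}$ with $i$ even and $j=i\pm1$. By the same lemma, the conflicts are exactly the pairs indexed by $I\times J$, where
$$I=\{i\text{ even}: e_i\text{ open at }o',\ v_i>_{o'}u_1\},\qquad J=\{j\text{ odd}: e_j\text{ open at }o',\ v_j>_{o'}u_0\}.$$
They therefore form a complete bipartite subgraph of a cycle of length $2m\ge6$, and there are three possibilities.

- There is no conflict, and all rankings agree.
- The only conflict is $\{e_{i-1},e_i\}$, for some $i$.
- The conflicts are $\{e_{i-1},e_i\}$ and $\{e_i,e_{i+1}\}$, for some $i$.

In the last two cases, every ranking except $\rho_i$ puts $e_{i-1}$ before $e_i$. It then rejects $e_i$ and accepts every other open $e_j$. So the majority operator $\triangleright$ exists and is $(2m-1)$-locally induced by strict rankings.

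Suppose some ranking, possibly with ties, induces $\triangleright$. Fix $i$, write $g=e_i=(c,d)$ and $e=e_{i+1}=(a,b)$, and let $P=P_{g,e}$ and $Q=Q_{g,e}$. Both inputs decide $X$ and all the other $e_j$. So $\pi\triangleright P$ is a linear order beginning $b,c,d,a$, and $\pi\triangleright Q$ is one beginning $d,a,b,c$.

The comparison $e$ is direct in $\pi\triangleright Q$ and belongs to neither $Q$ nor $\alpha^Q$. By Lemma 1(a), its level is accepted at $Q$. That level is thus open at $Q$, and hence at $P$.

Let $L$ be the first level open at $P$. Then $L\subseteq\pi\triangleright P$, so $L$ comes strictly before the level of $e$. Also, $L$ contains a comparison from $\{b,c\}$ to $\{d,a\}$, so $L\not\subseteq\pi\triangleright Q$. If $L$ were open at $Q$, it would be the first level open there and would be accepted. Hence $Q\cup L$ has a cycle.

Swapping $c$ and $d$ in $\pi\triangleright P$ gives a linear order containing $Q$ and $L\setminus\{g\}$. So $g\in L$. Thus $e_i$ comes strictly before $e_{i+1}$ for every $i\in\mathbb Z_{2m}$, which is impossible.

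**(c)** Let $M=5r$ and $M'=5(r+1)$, with least common multiple $N=5r(r+1)$. Choose distinct items $x_s$ for $s\in\mathbb Z_M$, an item $z$ below all of them in $\pi$, and distinct items $y_t$ below $z$ for $t\in\mathbb Z_{M'}$. For $i\in\mathbb Z_N$, let $e_i=(x_i,y_i)$, with the subscripts reduced modulo $M$ and $M'$. These $N$ comparisons are distinct.

Write $[x,x']$ for the member of $\pi$ on the pair $\{x,x'\}$. The bundles of size two are
$$X_s=\{[x_s,x_{s+1}],(x_s,z)\},\qquad Y_t=\{[y_t,y_{t+1}],(z,y_{t+1})\},$$
and all other bundles are singletons. For $j\in\mathbb Z_N$, let $\rho_j$ list the bundles other than the $\{e_i\}$ in a fixed order, followed by $e_j,e_{j+1},\dots,e_{j-1}$. At the stage $o'$ after the common part, only bundles $\{e_i\}$ can be open.

*Step 1: conflicts are consecutive pairs.* Two of the $x_s$ are comparable in $o'$ unless their subscripts are cyclically consecutive, and the same holds for the $y_t$. By Lemma 6, a conflict is a pair $\{e_i,e_j\}$ with $j-i\equiv\pm1$ modulo each of $M$ and $M'$. Both moduli are divisible by 5, so the signs agree. Every conflict thus has the form $C_i=\{e_i,e_{i+1}\}$.

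*Step 2: conflicts straddle $z$.* Let $C_i$ be a conflict. Then $[x_i,x_{i+1}]$ is undecided but $X_i$ is not open. So $o'\cup X_i$ has a cycle, and this cycle must use $(x_i,z)$. Similarly, $o'\cup Y_i$ has a cycle using $(z,y_{i+1})$. Hence
$$z>_{o'}x\ \text{ for some }x\in\{x_i,x_{i+1}\},\qquad y>_{o'}z\ \text{ for some }y\in\{y_i,y_{i+1}\}.\tag{2}$$

*Step 3: conflicts are close together.* Let $C_i$ and $C_j$ be conflicts. Suppose $j-i$ is not congruent modulo $M$ to a number in $\{-2,\dots,2\}$. Then each item of $\{x_i,x_{i+1}\}$ is comparable to each item of $\{x_j,x_{j+1}\}$. Both pairs are antichains, so by transitivity one lies wholly above the other. By symmetry, let the first be above.

By (2) for $C_i$, the item $z$ is above both $x_j$ and $x_{j+1}$. By (2) for $C_j$, one of $e_j,e_{j+1}$ is then reversed in $o'$, although both are open. This is a contradiction.

The argument modulo $M'$ is analogous. If $\{y_i,y_{i+1}\}$ lies wholly above $\{y_j,y_{j+1}\}$, then (2) puts both $y_i$ and $y_{i+1}$ above $z$, and so reverses one of $e_i,e_{i+1}$.

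Thus $j-i$ has a residue in $\{-2,\dots,2\}$ for each modulus. The two residues agree modulo 5, so they are equal, and $j-i$ has that residue modulo $N$.

All comparisons occurring in conflicts therefore lie among six consecutive ones, $e_{i-2},\dots,e_{i+3}$. All but five of the $\rho_j$ order these in the same way. The majority operator exists and is $k$-locally induced whenever $5k<N$, that is, whenever $k<r(r+1)$.

*Step 4: the majority operator is not induced.* For each $i$, form a block of five items ordered only by the two chains
$$y_{i+1}>z>x_i\qquad\text{and}\qquad y_i>x_{i+1}.$$
Extend it to an input $o_i$ by ordering the other items linearly, each wholly above or wholly below the block. Place $x_{i+2}$ and $y_{i-1}$ so that $[x_{i+1},x_{i+2}]$ and $[y_{i-1},y_i]$ are reversed.

Apart from $e_i$ and $e_{i+1}$, the undecided comparisons lie in $X_i$, $X_{i+1}$, $Y_{i-1}$ and $Y_i$. Each of these bundles has a reversed member. So only $e_i$ and $e_{i+1}$ are open at $o_i$. They form a conflict, and the majority operator loses $e_{i+1}$. The $N$ inputs $o_i$ violate $\mathrm R_3^N$, so by Theorem 1 no ranking with set of levels $\mathcal G$ induces the operator. ∎

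Together with Theorems 1–3, this proves the bounds in the introduction. Part (b) also applies when all comparisons of a chain on $n\ge8$ items are ranked, since that base contains a copy of $H_m$ for $m=\lfloor n/2\rfloor-1$. For strict rankings of this base, the least sufficient arity lies between $n-3$ and $16(n-1)$.

## 8 Conclusion

Revision by ranked comparisons can be characterized without restricting the inputs, for any finite strict partial order, any base and any prescribed ties. Two revisions at a time are too few even for chains, where three suffice for direct comparisons. For strict rankings in general, the worst-case arity grows linearly with the degree of the base. Ties between just two comparisons at a time can make it quadratic in the number of items.

Three questions remain open. The first is the exact constant between $2\Delta$ and $16\Delta$. The second is whether the quadratic bound persists when only direct comparisons are ranked. The third is whether, beyond chains, suitable bundles can be read off the operator as simply as in Theorem 2(b).
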